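# When Are The True Annotators The Least Skilled Explanation Of Their Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace regularization learns from noisy annotators by preferring the least skilled annotator models that explain the labels. The existing guarantees compare the truth only with estimates that are themselves diagonally dominant, a property that training does not enforce. In this work, we ask when the true annotators are the least skilled among *all* explanations, each scored under its most favourable naming of the classes. We prove that it suffices for the mean confusion matrix to satisfy $a_{ij}<a_{ii}\min(a_{jj},1/3)$ for $i\ne j$, and we give a linear stability bound that needs no rank assumption. Ordinary diagonal dominance is not enough. For annotators with uniform errors on $L\ge7$ classes there is a critical accuracy, which is asymptotic to $1/\sqrt L$ rather than to the chance level $1/L$. It is at most $2/(1+\sqrt{4L-3})$, with equality if and only if a projective plane with $L$ points exists. We also prove a finite-sample guarantee for the regularized loss with one label per image.

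## 1. Introduction

Training labels often come from several annotators of unknown skill. A common remedy is to learn a confusion matrix (CM) for each annotator together with the classifier. The likelihood cannot tell the annotators' mistakes from the classifier's, so Tanno et al. [1] add the trace of the estimated CMs to the loss. This assigns as much of the confusion as possible to the annotators.

Previous guarantees for recovering CMs fall into two groups: (1) results on the *trace criterion* and (2) results on *other estimators*. In the first group, Sukhbaatar et al. [2] treated a single CM, Tanno et al. [1] proved uniqueness and allowed multiple annotators, and Zhang et al. [3] gave a per-pixel version. All three assume an exact fit and a diagonally dominant *estimate*. The algorithms of [1, 3] encourage this property only through their initialization.

The second group uses volume or total variation regularizers under a full-rank assumption [4, 5, 6], annotators who specialize in each class [6], or selective classification [7]. Finite-sample bounds appear in [6, 7]. These results concern different criteria, and leave open what the trace selects when the estimate is free.

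In this paper, we ask **how good the annotators must be for the assumption on the estimate to be unnecessary**. We obtain three results.

1. If the mean CM is *quadratically* dominant, the truth is the unique and stable minimizer, up to the names of the classes (Theorem 1).
2. The condition is sharp. For uniform errors, uniqueness is lost at accuracy about $1/\sqrt L$, although diagonal dominance persists down to $1/L$. The extremal examples are exactly the finite projective planes (Theorem 2).
3. Under the same condition, every global minimizer of the regularized empirical loss is close to the truth (Theorem 3).

**Other Related Works.** The largest diagonal sum of a matrix, or *maximal trace*, was studied for doubly stochastic matrices by Marcus and Ree [8]; see also [9]. If the classifier's CM is doubly stochastic, our basic inequality is immediate from Birkhoff's theorem. The difficulty here is that only its columns sum to one. The count that identifies the projective planes is in the style of de Bruijn and Erdős [10].

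## 2. Methods

### 2.1. Observation Model

We use the model of [1], with $L\ge2$ classes and $R$ annotators. A CM is a nonnegative $L\times L$ matrix whose columns sum to one. Annotator $r$ gives label $i$ to an image of class $j$ with probability $a^{(r)}_{ij}$. A classifier $f$ maps an image $x$ to a probability vector over $L$ *latent classes*, and annotator $r$ is modelled by $\hat A^{(r)}f(x)$. A star denotes the mean over annotators, as in $A^*=R^{-1}\sum_rA^{(r)}$.

Let $P$ be the CM of the classifier, $p_{kj}=\mathbb E[f(x)_k\mid y=j]$. If each image has one true class and the model fits the label distributions exactly, then
$$\hat A^{(r)}P=A^{(r)},\qquad r=1,\dots,R.\tag{1}$$
Theorems 1 and 2 concern arbitrary CMs satisfying (1), so they also cover the definition of $P$ by hard predictions in [1]. As there, *diagonally dominant* means $a_{ii}>a_{ij}$ for all $j\ne i$. We write $J$ for an all-ones matrix and $z_+=\max(z,0)$.

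### 2.2. Joint Estimation with the Maximal Trace

Renaming the latent classes preserves (1) but changes the trace. We therefore score each explanation under its best naming:
$$\operatorname{mtr}(\hat A)=\max_{\sigma}\sum_j\hat a_{j\sigma(j)},$$
where $\sigma$ ranges over permutations. This equals the trace for diagonally dominant matrices and can be computed by the Hungarian method. Minimizing $\operatorname{mtr}(\hat A^*)$ is thus the criterion of [1] with a naming convention, and it excludes no model. We measure the classifier's error by
$$\operatorname{err}(P)=\min_\sigma\sum_j\bigl(1-p_{\sigma(j)j}\bigr),$$
which vanishes exactly when $P$ is a permutation matrix.

**Definition.** A CM $A$ is *quadratically dominant with margin* $\gamma\in[0,1/2]$ if
$$a_{ij}\le(1-\gamma)\,a_{ii}\,\rho_j\quad\text{for all }i\ne j,\qquad\text{where }\rho_j=\min(a_{jj},1/3).\tag{2}$$

The diagonal of such a matrix is positive, since $a_{jj}=0$ would make column $j$ vanish. Hence the matrix is diagonally dominant. It need not be invertible: with $4\times4$ blocks, $\frac12\begin{pmatrix}I&J/4\\J/4&I\end{pmatrix}$ is singular and has margin $1/4$.

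### 2.3. Justification for the Maximal Trace

To bound $\operatorname{mtr}(\hat A)$ from below, we must match true classes to latent classes, although several true classes may prefer the same one. We give each true class a fractional share of each latent class, using the function
$$w(\xi,p)=\begin{cases}\min\{p(3-2/\xi),\,1/\xi\},&\xi>2/3,\\0,&0\le\xi\le2/3.\end{cases}$$
For $p\le1$ we have $w\le1$, strictly if $\xi>1$. If $p\le1$ and $2/3<\xi\le1$, the first entry attains the minimum. The next two lemmas show that no latent class is overused and that each true class receives enough. We then treat a single annotator, and finally multiple annotators.

**Lemma 1 (One Latent Class).** *Let $m\ge2$. For $j=1,\dots,m$, let $\rho_j\in(0,1/3]$, $\xi_j>2/3$ and $p_j\ge0$. Suppose that $\sum_j\rho_j\xi_j\le1$, and that $\xi_ip_j\le\rho_j$ for $i\ne j$. Then $W=\sum_jw(\xi_j,p_j)\le1$, strictly if some $\xi_j>1$.*

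*Proof.* Order the indices so that $\xi_1\ge\xi_2\ge\cdots$. Put $s=1/\xi_1$ and $t=1/\xi_2$, so $0<s\le t<3/2$. Write $w_j=w(\xi_j,p_j)$ and $b_j=\rho_j\xi_j$. The function $g(z)=z(3-2z)$ has maximum $9/8$ at $z=3/4$ and decreases afterwards. Since $p_1\le\rho_1t$ and $p_j\le\rho_js$ for $j\ge2$,
$$w_1\le\rho_1t(3-2s)=b_1t\,g(s),\qquad w_j\le b_js\,g(1/\xi_j)\quad(j\ge2).$$
If $t\le3/4$, this gives $W\le\frac34\cdot\frac98<1$. Otherwise $\sum_{j\ge2}w_j\le(1-b_1)s\,g(t)$, and there are three cases.

* If $b_1\le1/2$, then
$$W\le st\,[\,b_1(3-2s)+(1-b_1)(3-2t)\,]\le st(3-s-t)\le1.$$
The last step is the AM–GM inequality, which is strict unless $s=t=1$.
* If $b_1>1/2$ and $t\ge1$, then $s=\rho_1/b_1<2/3$ and $g(t)\le1$. Using $w_1\le s$, we get $W\le3s/2<1$.
* If $b_1>1/2$ and $t<1$, then $w_1\le1-2s/3$. Hence $W\le1-2s/3+9s/16<1$. ∎

**Lemma 2 (One True Class).** *Let $p_k,\xi_k\ge0$ satisfy $\sum_kp_k=\sum_kp_k\xi_k=1$. Then for every $t\in[0,1]$,*
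$$\sum_kw(\xi_k,p_k)\,(\xi_k-t)_+\ge1-t.$$

*Proof.* Suppose that $1/\xi_k<p_k(3-2/\xi_k)$ for some $k$ with $\xi_k>2/3$. Since $p_k\le1$, this forces $\xi_k>1$. The $k$th term alone is then $1-t/\xi_k\ge1-t$.

Otherwise, we claim that for every $k$,
$$w(\xi_k,p_k)(\xi_k-t)_+\ge p_k\bigl[\,1-t+(3-2t)(\xi_k-1)\,\bigr].$$
For $\xi_k\le2/3$, the bracket is at most $-t/3\le0$. For $\xi_k>2/3$, the claim follows from the identity
$$(3-2/\xi)(\xi-t)=1-t+(3-2t)(\xi-1)+2t(\xi-1)^2/\xi .$$
Summing over $k$ finishes the proof. ∎

**Lemma 3 (Single Annotator).** *Let $\hat A$ and $P$ be any CMs such that $A=\hat AP$ is quadratically dominant with margin $\gamma$. Put $a_{\min}=\min_ja_{jj}$. Then*
$$\operatorname{mtr}(\hat A)\ \ge\ \operatorname{tr}(A)+\frac{\gamma^2a_{\min}}{3}\operatorname{err}(P).\tag{3}$$
*Moreover, even for $\gamma=0$, the equality $\operatorname{mtr}(\hat A)=\operatorname{tr}(A)$ implies that $\hat a_{jk}=a_{jj}$ whenever $p_{kj}>0$.*

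*Proof.* Put $\xi_{jk}=\hat a_{jk}/a_{jj}$. From $A=\hat AP$ and (2),
$$\sum_kp_{kj}\xi_{jk}=1,\qquad\sum_j\rho_j\xi_{jk}\le1,\qquad\xi_{ik}p_{kj}\le(1-\gamma)\rho_j\quad(i\ne j).\tag{4}$$
Call a latent class $k$ *shared* if $\xi_{jk}>2/3$ for at least two $j$.

*Step 1: $\operatorname{mtr}(\hat A)\ge\operatorname{tr}(A)$.* Let $w_{jk}=w(\xi_{jk},p_{kj})$ and $W_k=\sum_jw_{jk}$. Then $W_k\le1$, strictly if some $\xi_{jk}>1$. For shared $k$ this is Lemma 1, and for other $k$ the sum has at most one nonzero term.

By Egerváry's duality theorem for the assignment problem [11], there are $u_j,v_k\ge0$ with $\hat a_{jk}\le u_j+v_k$ for all $j,k$ and $\sum_ju_j+\sum_kv_k=\operatorname{mtr}(\hat A)$. If $u_j<a_{jj}$, put $t=u_j/a_{jj}$. Then $v_k\ge a_{jj}(\xi_{jk}-t)_+$, so Lemma 2 gives $\sum_kw_{jk}v_k\ge a_{jj}-u_j$. Therefore
$$\sum_kv_k\ \ge\ \sum_kW_kv_k\ \ge\ \sum_j(a_{jj}-u_j)_+\ \ge\ \operatorname{tr}(A)-\sum_ju_j,$$
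which is the required inequality.

Equality forces $u_j\le a_{jj}$ for all $j$, and $W_k=1$ whenever $v_k>0$. An entry $\hat a_{jk}>a_{jj}$ would then give both $v_k>0$ and $W_k<1$, a contradiction. So all $\xi_{jk}\le1$, and the first identity in (4) gives $\xi_{jk}=1$ whenever $p_{kj}>0$. This proves the last assertion. From now on assume $\gamma>0$.

*Step 2: spending the margin.* By (4),
$$d_j:=\sum_kp_{kj}(1-\xi_{jk})_+=\sum_kp_{kj}(\xi_{jk}-1)_+ .$$
Let $m_j=\sum_{k:\,\xi_{jk}>1}p_{kj}$, and define a new CM by
$$p'_{kj}=p_{kj}\bigl(1+\gamma\,\mathbb 1[\xi_{jk}>1]-\gamma m_j\bigr).$$
The matrix $A'=\hat AP'$ has $a'_{jj}=(1+\gamma d_j)a_{jj}\ge a_{jj}$. Its off-diagonal entries satisfy $a'_{ij}\le(1+\gamma)a_{ij}\le a_{ii}\rho_j$. So $A'$ is quadratically dominant with margin $0$, and Step 1 applied to $A'$ gives
$$\operatorname{mtr}(\hat A)\ge\operatorname{tr}(A)+\gamma a_{\min}\sum_jd_j.\tag{5}$$

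*Step 3: counting latent classes.* Put $\bar\xi_{jk}=\min(\xi_{jk},1)$ and $\bar W_k=\sum_jw(\bar\xi_{jk},p_{kj})$. For $\xi,p\in[0,1]$ we have $p(3\xi-2)\le w(\xi,p)\le p$. The lower bound gives
$$\sum_k(1-\bar W_k)\le3\sum_jd_j.\tag{6}$$

If $k$ is shared, apply Lemma 1 to the pairs $(\bar\xi_{jk},\,p_{kj}/(1-\gamma))$ with $\xi_{jk}>2/3$. Its hypotheses follow from (4), which also shows that these $p_{kj}/(1-\gamma)$ are below $1/2$. Since $w$ is linear in $p$ in this range, $\bar W_k\le1-\gamma$. If $k$ is not shared, then $\bar W_k\le p_{kj}$ for some $j$. In both cases $\bar W_k\le1$.

Call $k$ *good* if $\bar W_k>1-\gamma$. A good $k$ is not shared, so some $j(k)$ has $p_{k\,j(k)}\ge\bar W_k>1/2$. The map $k\mapsto j(k)$ is injective because the columns of $P$ sum to one. Extending it to a permutation gives
$$\operatorname{err}(P)\le\sum_{k\text{ good}}(1-\bar W_k)+\#\{k\text{ not good}\}\le\frac1\gamma\sum_k(1-\bar W_k).$$
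Combining this with (5) and (6) proves (3). ∎

**Theorem 1 (Multiple Annotators).** *Let $A^*$ be quadratically dominant with margin $\gamma>0$ and smallest diagonal entry $a_{\min}$. For any CMs satisfying (1), there is a permutation matrix $\Pi$ such that for every $r$,*
$$\tfrac12\bigl\|\hat A^{(r)}\Pi-A^{(r)}\bigr\|_1\le\operatorname{err}(P)\le\frac{3}{\gamma^2a_{\min}}\Bigl(\operatorname{mtr}(\hat A^*)-\operatorname{tr}(A^*)\Bigr),$$
*where $\|\cdot\|_1$ is the entrywise norm. In particular, the minimizers of $\operatorname{mtr}(\hat A^*)$ subject to (1) are exactly the true model and its renamings.*

*Proof.* Averaging (1) gives $\hat A^*P=A^*$, so the second inequality is Lemma 3. Choose $\Pi$ with $\|\Pi-P\|_1=2\operatorname{err}(P)$. Then $\hat A^{(r)}\Pi-A^{(r)}=\hat A^{(r)}(\Pi-P)$, and left multiplication by a CM does not increase $\|\cdot\|_1$. Finally, every renaming of the true model has maximal trace $\operatorname{tr}(A^*)$. ∎

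Only the mean of the true CMs is restricted, so individual annotators may be adversarial.

## 3. Case Studies

We now examine two settings from the experiments of [1]. Annotators with uniform errors show that condition (2) is sharp (Sec. 3.1). We then turn to training with one label per image (Sec. 3.2).

### 3.1. Critical Accuracy of Hammer-Spammers

A *hammer-spammer* of accuracy $a\in(1/L,1]$ has the CM $S_a$ with diagonal entries $a$ and off-diagonal entries $(1-a)/(L-1)$. This matrix is always diagonally dominant. Call a factorization $S_a=\hat AP$ into CMs *spurious* if $\operatorname{mtr}(\hat A)\le\operatorname{tr}(S_a)$ and $P$ is not a permutation matrix.

Recall that a projective plane of order $q\ge2$ has $q^2+q+1$ points and as many lines. Each line has $q+1$ points and each point lies on $q+1$ lines. Two lines meet in exactly one point, and two points lie on exactly one line. Such a plane exists for every prime power $q$.

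**Theorem 2 (Critical Accuracy).** *For each $L\ge7$ there is a number $a_L$ such that $S_a$ has a spurious factorization if and only if $a\le a_L$. If $q$ is the order of a projective plane with at most $L$ points, then*
$$\frac{q+1}{q+L}\ \le\ a_L\ \le\ \frac{2}{1+\sqrt{4L-3}} .$$
*The upper bound is attained if and only if a projective plane with exactly $L$ points exists. Moreover, $a_L\sqrt L\to1$ as $L\to\infty$.*

*Proof.* Let $\kappa=(1+\sqrt{4L-3})/2$, so that $\kappa\ge3$ and $\kappa(\kappa-1)=L-1$.

*Upper bound.* The ratio of the off-diagonal to the diagonal entries of $S_a$ is strictly decreasing in $a$, and equals $1/\kappa$ at $a=1/\kappa$. For $a>1/\kappa$ it is thus below $1/\kappa\le\min(a,1/3)$. So $S_a$ has a positive margin, and Lemma 3 excludes spurious factorizations.

*Lower bound.* Let $H$ be the point–line incidence matrix of the plane, so $H^\top H=qI+J$. The CM $P_0=H/(q+1)$ has inverse $((q+1)H^\top-J)/q$, whose entries are $1$ and $-1/q$. Pad it to an $L\times L$ matrix $P=P_0\oplus I$. Write $S_a=\alpha I+\beta J$, where $\alpha>0$ and $\alpha+\beta=a$, and put
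$$\hat A=S_aP^{-1}=\alpha P^{-1}+\beta J.\tag{7}$$
Its columns sum to one and its entries lie in $[\beta-\alpha/q,\,a]$. The left endpoint is nonnegative exactly when $a\le(q+1)/(q+L)$. In that range $\hat A$ is a CM with $\operatorname{mtr}(\hat A)\le La$, so the factorization is spurious. The choice $q=2$ is available for all $L\ge7$.

*Existence of the threshold.* Replacing $\hat A$ by $(1-s)\hat A+sJ/L$, for $0<s<1$, turns a spurious factorization at accuracy $a$ into one at accuracy $(1-s)a+s/L$. So the accuracies with a spurious factorization form an interval starting at $1/L$. Let $a_L$ be its supremum.

Take a convergent sequence of spurious factorizations $(\hat A_n,P_n)$ with accuracies tending to $a_L$. The limit is spurious unless $P_n$ tends to a permutation matrix, which we may rename to be $I$. In that case $\hat A_n\to S_{a_L}$, so $\hat A_n$ is diagonally dominant for large $n$. As in [1, 2], dropping the index $n$,
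$$\operatorname{tr}(\hat A)-\operatorname{tr}(\hat AP)=\sum_{j,k}(\hat a_{jj}-\hat a_{jk})p_{kj}>0,$$
because $P\ne I$. This contradicts spuriousness, so the interval contains $a_L$.

*Equality.* If a plane with $L$ points exists, both bounds equal $1/(q+1)$. Conversely, let $S_a=\hat AP$ be spurious at $a=1/\kappa$. The off-diagonal entries of $S_a$ are then $a^2$, so Lemma 3 applies with $\gamma=0$. It gives $\operatorname{mtr}(\hat A)=\operatorname{tr}(S_a)$, and hence $\hat a_{jk}=a$ whenever $p_{kj}>0$.

Since the columns of $\hat A$ sum to one, each row of $P$ has at most $\kappa$ positive entries. If row $k$ has positive entries in columns $i\ne j$, then $a\,p_{kj}=\hat a_{ik}p_{kj}\le a^2$, so $p_{kj}\le a$. Every row sum of $P$ is therefore at most one. The row sums total $L$, so each equals one. Thus the positive entries of each row are either a single $1$ or exactly $\kappa$ copies of $a$.

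The second type occurs because $P$ is not a permutation matrix, so $\kappa$ is an integer. A column containing an entry $a$ contains no $1$, and so has exactly $\kappa$ entries $a$. Two columns $i\ne j$ are both positive in at most one row, since each such row contributes $a^2$ to $(\hat AP)_{ij}=a^2$.

Consequently, a column containing $a$ meets $\kappa(\kappa-1)=L-1$ distinct other columns. All columns are therefore of this type, and any two meet exactly once. Any two rows also meet exactly once, since they meet at most once and $L\binom\kappa2=\binom L2$. Hence $\kappa P$ is the incidence matrix of a projective plane of order $\kappa-1$.

*Asymptotics.* By the prime number theorem there is a prime $q=(1-o(1))\sqrt L$ with $q^2+q+1\le L$. Both bounds are then $(1+o(1))/\sqrt L$. ∎

| Classes $L$ | 7 | 10 | 13 | 100 | 1000 |
|---|---|---|---|---|---|
| Diagonal dominance holds above | 1/7 | 0.1 | 1/13 | 0.01 | 0.001 |
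| Critical accuracy $a_L$ | 1/3 | 0.250–0.283 | 1/4 | 0.091–0.096 | 0.0310–0.0312 |

*Table 1: Values and bounds given by Theorem 2.*

A group of hammer-spammers with mean accuracy $a$ has mean CM $S_a$. The group is therefore identified whenever $a>a_L$, while identical annotators with $a\le a_L$ are not. Determining every $a_L$ would decide which projective planes exist. For example, $a_{111}<1/11$ because there is no plane of order ten [12].

**Constraining the Estimate.** Example (7) also limits the theorem of [1] once the fit is inexact. The incidence graph of the plane is regular and so has a perfect matching. We may thus number the points so that point $j$ lies on line $j$. Then $(1-s)\hat A+sI$ is diagonally dominant for every $s\in(0,1]$. As $s\to0$, its trace tends to $\operatorname{tr}(S_a)$ and its product with $P$ tends to $S_a$. Yet the classifier still spreads each of $q^2+q+1$ classes uniformly over $q+1$ latent classes.

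**Strict Failure.** For other CMs the truth can lose outright. Take as true classes the $L=q^2+q$ lines of an affine plane of order $q\ge2$, and as latent classes its $q^2$ points and $q$ unused classes. If point $k$ lies on line $j$, put $p_{kj}=1/q$ and $\hat a_{jk}=1/(q+1)$. Give the unused classes uniform columns in $\hat A$, and set all other entries to zero.

Then $A=\hat AP$ has diagonal $1/(q+1)$ and off-diagonal entries at most $1/(q(q+1))=(1+1/q)a_{ii}a_{jj}$. Summing the column maxima of $\hat A$ gives
$$\operatorname{mtr}(\hat A)\le\frac{q^2+1}{q+1}<q=\operatorname{tr}(A).$$
So even the inequality $\operatorname{mtr}(\hat A)\ge\operatorname{tr}(A)$ fails if the factor $1-\gamma$ in (2) is replaced by any constant above one.

### 3.2. Learning from One Label per Image

**Set-Up.** Let $(x_n,y_n)$, $n=1,\dots,N$, be i.i.d., with every class having probability at least $\pi>0$. The image need not determine the class. An independent, uniformly chosen annotator $r_n$ draws $\tilde y_n$ from column $y_n$ of $A^{(r_n)}$, independently of $x_n$ given $(y_n,r_n)$. We observe $(x_n,r_n,\tilde y_n)$ and minimize
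$$-\frac1N\sum_{n=1}^N\log\bigl[\hat A^{(r_n)}f(x_n)\bigr]_{\tilde y_n}+\lambda\operatorname{mtr}(\hat A^*)\tag{8}$$
over all CMs and all classifiers $f$ in a family $\mathcal F$.

Suppose that each $f\in\mathcal F$ is bounded above, coordinatewise, by one of $M$ measurable functions $\phi$ with $\sum_k\phi(x)_k\le1+1/N$ for all $x$. For a family with $D$ bounded parameters and a uniform Lipschitz constant, one can take $\log M=O(D\log(NL))$. Let $\nu=\mathbb E[-\log f_0(x)_y]$ be the clean cross-entropy of some $f_0\in\mathcal F$. This accounts for both ambiguous images and approximation error. For $\delta\in(0,1)$, put
$$c=\frac{\log(3M/\delta)+RL^2\log(NL+1)}{N},\qquad\varepsilon=4c+\frac{3\nu}{\delta}.$$

**Theorem 3 (Finite Samples).** *Let $A^*$ be quadratically dominant with margin $\gamma>0$, and put $\rho=\min(a_{\min},1/3)$. Suppose that $\lambda>0$ and $\varepsilon+\lambda L\le\pi\gamma^2\rho^4/256$. With probability at least $1-\delta$, every global minimizer of (8) satisfies*
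$$\operatorname{err}(P)\le\frac{13\,\varepsilon}{\lambda\gamma^2a_{\min}} .$$
*On the same event, after renaming the latent classes, every class $j$ satisfies*
$$\frac1{2R}\sum_{r,i}\bigl|\hat a^{(r)}_{ij}-a^{(r)}_{ij}\bigr|\le2\sqrt{\frac\varepsilon\pi}+\frac{\lambda L}{\pi}+\operatorname{err}(P).$$

The proof is in Appendix A. When $\nu=0$ and $\lambda$ is fixed, the classifier's error is $O((\log M+\log N)/N)$, although the penalty biases the CMs. Taking $\lambda$ of order $\sqrt\varepsilon$ makes both errors $O(\sqrt\varepsilon)$.

## 4. Discussion and Conclusion

We showed that trace regularization needs no assumption on its own output when the mean annotator is quadratically dominant. For uniform errors, the required accuracy is about $1/\sqrt L$, and projective planes are the extremal obstruction. This threshold belongs to the trace criterion: other estimators, such as that of [7], remain valid under ordinary diagonal dominance.

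Some questions remain. We do not know whether the cap $1/3$ in (2) can be removed; it does not affect Theorem 2. We have determined $a_L$ exactly only when a plane with $L$ points exists. Finally, our guarantees concern global minimizers, and do not assert that gradient descent finds them.

## A. Proof of Theorem 3

We use the standard bracketing argument for likelihood ratios [13]. The first ratio below, whose denominator is a conditional mean, is of the kind used in [14]. Write $\mathcal L(\hat A,f)$ for the first term of (8). For a tuple $C$ of CMs, write $\ell(C)=-N^{-1}\sum_n\log C^{(r_n)}_{\tilde y_ny_n}$. Note that $c\ge3/N$ and $\lambda L\le1$.

**Discretization.** Given a model $(\hat A,f)$, round the entries of each $\hat A^{(r)}$ up to multiples of $1/(NL)$ to obtain $U^{(r)}$, and choose $\phi\ge f$. At most $M(NL+1)^{RL^2}=\delta e^{Nc}/3$ pairs $(U,\phi)$ arise. For each pair, put
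$$g_i(x,r)=[U^{(r)}\phi(x)]_i,\qquad G^{(r)}_{ij}=\mathbb E[g_i(x,r)\mid y=j].$$
The column sums of $G^{(r)}$ lie in $[1,(1+1/N)^2]$. Normalize the columns to obtain a CM $B^{(r)}$, and let $Q^{(r)}=\hat A^{(r)}P$. Both $B^{(r)}$ and $Q^{(r)}$ are entrywise at most $G^{(r)}$. Their corresponding columns are therefore within total variation distance $3/N\le c$. Define
$$h^2=\frac1R\sum_{r,j}\Pr(y=j)\sum_i\Bigl(\sqrt{B^{(r)}_{ij}}-\sqrt{a^{(r)}_{ij}}\Bigr)^2 .$$

**Three Events.** Given $(y,r)$, the label $\tilde y$ is independent of $x$. With the convention $0/0=0$, this gives
$$\mathbb E\,\frac{g_{\tilde y}(x,r)}{G^{(r)}_{\tilde yy}}\le1,\qquad\mathbb E\sqrt{\frac{B^{(r)}_{\tilde yy}}{a^{(r)}_{\tilde yy}}}=1-\frac{h^2}2\le e^{-h^2/2}.$$
Apply Markov's inequality to the products of these ratios over the sample, and take a union bound over $(U,\phi)$. Since $G^{(r)}\le(1+1/N)^2B^{(r)}$, each of the following holds for all models with probability at least $1-\delta/3$:
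$$\mathcal L(\hat A,f)\ge\ell(B)-2c,\qquad\ell(B)\ge\ell(A)+h^2-2c.$$
Also $[C^{(r)}f_0(x)]_{\tilde y}\ge C^{(r)}_{\tilde yy}f_0(x)_y$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\mathcal L(C,f_0)\le\ell(C)+3\nu/\delta\quad\text{for all }C.$$
We work on the intersection of these three events, where we may assume $\ell(A)<\infty$.

**Two Comparisons.** Let $(\hat A,f)$ minimize (8). Comparing it with $(A,f_0)$ shows that $\ell(B)$ is finite and that
$$h^2+\lambda\bigl(\operatorname{mtr}(\hat A^*)-\operatorname{tr}(A^*)\bigr)\le\varepsilon.\tag{9}$$
Comparing it with $(B,f_0)$, and using $\operatorname{mtr}(B^*)\le\operatorname{mtr}(Q^*)+Lc$, gives
$$\lambda\bigl(\operatorname{mtr}(\hat A^*)-\operatorname{mtr}(Q^*)\bigr)\le3c+3\nu/\delta\le\varepsilon.\tag{10}$$

**The Classifier.** The total variation distance between two probability vectors is at most the Euclidean distance between their square roots. Hence, for every $j$,
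$$\frac1{2R}\sum_{r,i}\bigl|Q^{(r)}_{ij}-a^{(r)}_{ij}\bigr|\le\tau:=\frac h{\sqrt\pi}+c.\tag{11}$$
In particular, $Q^*$ and $A^*$ differ by at most $\tau$ in each entry. By (9), $h^2\le\varepsilon+\lambda L$, so the hypothesis gives $\tau\le\gamma\rho^2/8$. With $\rho_j=\min(a^*_{jj},1/3)$, it follows that
$$Q^*_{ii}\ge(1-\gamma/8)\,a^*_{ii},\qquad Q^*_{ij}\le(1-7\gamma/8)\,a^*_{ii}\rho_j\quad(i\ne j).$$
Since $1-7\gamma/8\le(1-\gamma/2)(1-\gamma/8)^2$, the matrix $Q^*=\hat A^*P$ is quadratically dominant with margin $\gamma/2$. Its diagonal entries are at least $15a_{\min}/16$, and $\operatorname{mtr}(Q^*)=\operatorname{tr}(Q^*)$. Lemma 3 and (10) now give
$$\operatorname{err}(P)\le\frac{12}{\gamma^2}\cdot\frac{16}{15a_{\min}}\cdot\frac\varepsilon\lambda\le\frac{13\,\varepsilon}{\lambda\gamma^2a_{\min}} .$$

**The Confusion Matrices.** Lemma 3 also gives $\operatorname{mtr}(\hat A^*)\ge\operatorname{tr}(Q^*)\ge\operatorname{tr}(A^*)-L\tau$. Substituting this into (9) yields $h^2\le2\varepsilon+\lambda Lh/\sqrt\pi$. Thus $h\le\sqrt{2\varepsilon}+\lambda L/\sqrt\pi$. Since $c\le\varepsilon/4$, we obtain $\tau\le2\sqrt{\varepsilon/\pi}+\lambda L/\pi$.

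Rename the latent classes so that the identity attains $\operatorname{err}(P)$. Column $j$ of $\hat A^{(r)}$ is then within total variation distance $1-p_{jj}\le\operatorname{err}(P)$ of column $j$ of $Q^{(r)}$. Combining this with (11) completes the proof. ∎
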